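# Robust polynomial regression with randomly placed outliers: the optimal approximation factor and the price of a majority of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how accurately a polynomial of degree $d$ can be recovered in the uniform norm when each response is an arbitrary outlier with probability $\rho$ and otherwise has an error of at most $\sigma$. For $\rho\ge1/2$, an estimator must return a list of candidates. For each fixed $\rho\in[1/2,1)$, a design density bounded from below and a large enough sample, we prove that the shortest list achieving error $C\sigma$, $C\ge1$, has a length $L$ satisfying $\log L\asymp1+d/\log(2C)$. A list of this order is computed in time polynomial in $L$ and the input size, in a real-number model of computation. The construction rests on a version of the Guruswami–Sudan decoder that tolerates noise in every response. We also prove that, for fixed $C<2$, exponentially many candidates of degree at most $d$ are needed even without outliers. Hence the approximation factor 2 of Kane, Karmalkar and Price is optimal as $d\to\infty$. The previous lower bound was 1.09.

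**Keywords:** robust regression; Lagrange polynomial; outliers; list decoding; minimax lower bound

**Mathematics Subject Classification:** 62G35, 41A10, 94B35

## 1. Introduction

Polynomials are among the oldest tools for describing how a response $Y$ depends on a covariate $X$. A least squares polynomial can be ruined by one bad observation, and robust methods in the tradition of Huber [1] are designed to prevent this. Recently, Semmar et al. [2] combined M-estimation with Bernstein polynomials. They reported from simulations that their estimator stays accurate as the number of outliers grows, and they proposed robust regression with Lagrange polynomials as a next step. This raises a question about all polynomial methods: what accuracy can be guaranteed for a given proportion of outliers, including a proportion above one half?

Without noise, this is the decoding problem for Reed–Solomon codes. Sudan [3] and Guruswami and Sudan [4] showed how to compute a short list containing the true polynomial even when most responses are wrong. Arora and Khot [5] posed the problem for real data with bounded noise. They showed that superpolynomially many well separated polynomials may fit half of the data, and their algorithm for general data takes exponential time.

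For a minority of randomly placed outliers, Guruswami and Zuckerman [6] treated outlier probabilities $\rho<1/\log d$. Kane, Karmalkar and Price [7] reached every $\rho<1/2$, with an error arbitrarily close to twice the noise level, and Arora et al. [8] treated several variables. Two gaps remain in [7]. First, the best approximation factor $C$ is only shown to lie between 1.09 and 2. Second, the necessary list length for $\rho\ge1/2$ is determined only for fixed $C$, where it is $e^{\Theta(d)}$. This does not explain the passage to the bounded lists of the noiseless theory.

General methods for list-decodable linear regression [9, 10] rely on anti-concentration of the features, which deteriorates with the degree for polynomials. The robust Berlekamp–Welch procedure of Bouland et al. [11] handles a minority of outliers and uses an NP oracle.

In this paper, we close both gaps in the model of [7]. For fixed $\rho\ge1/2$, a design density bounded from below and a large enough sample, the optimal list length satisfies
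$$\log L\asymp1+\frac d{\log(2C)}.$$
Thus, until the list becomes bounded, the number of bits of accuracy lost, multiplied by the number of bits needed to identify the right candidate, is of order $d$. The upper bound is attained by an algorithm built on a noise-tolerant Guruswami–Sudan decoder. We then show that no fixed factor below 2 can be achieved with subexponentially many candidates of degree at most $d$, whatever the sample size.

Section 2 presents the model and the estimator. Section 3 states the assumptions and main results, Section 4 applies them to analytic regression functions, and Section 5 concludes. The proofs of the main results are in the Appendix.

## 2. Robust estimation with lists of polynomials

Let $\mathcal P_d$, $d\ge1$, be the space of real polynomials of degree at most $d$, and let $\|\cdot\|$ be the uniform norm on $[-1,1]$. Let $X_1,\dots,X_n$ be independent with density $f$ on $[-1,1]$. Independently of the design and of each other, the indices are declared *outliers* with probability $\rho\in[0,1)$ and *inliers* otherwise. For an unknown $p\in\mathcal P_d$, the responses satisfy
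$$|Y_i-p(X_i)|\le\sigma\quad\text{for every inlier }i.\tag{2.1}$$
Subject to (2.1), all responses are chosen by an adversary who sees $p$, the design and the set of outliers, and who may randomize. The statistician knows $d$, $\rho$ and $\sigma>0$. No bound on $p$ is assumed.

A *list estimator* of length $L$ is a possibly randomized rule that returns a set $\widehat{\mathcal L}\subset\mathcal P_d$ of at most $L$ elements. It *achieves the factor* $C$ when
$$\min_{q\in\widehat{\mathcal L}}\|q-p\|\le C\sigma.\tag{2.2}$$
We write $L_n(d,\rho,C)$ for the smallest length for which (2.2) can be guaranteed with probability at least $3/4$, for every $p$ and every adversary.

Our estimator uses the windows
$$W_{m,j}=\Big[\cos\frac{\pi j}m,\ \cos\frac{\pi(j-1)}m\Big],\qquad 1\le j\le m.\tag{2.3}$$
It first decodes on the whole interval, which gives a bounded list with error $e^{O(d)}\sigma$. Given a list with error $R\sigma$, it decodes the residuals of each candidate on about $d/\log R$ windows, using polynomials of degree about $\log R$. Joining the pieces gives a list with error $\sqrt R\,\sigma$. The numbers of windows grow geometrically, so the last round determines the order of $\log L$.

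Running time counts arithmetic operations and comparisons on real numbers, and extractions of the complex roots of univariate polynomials of bounded degree. Nodes and thresholds that do not depend on the data are regarded as given.

We use the following notation. The Chebyshev polynomials are $T_j(\cos\varphi)=\cos j\varphi$. For a polynomial $u$ in one or two variables, $|u|_*$ is the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|u\|\le|u|_*$ in one variable.

**Remark 2.1.** *The model covers a regression function that is only close to $\mathcal P_d$, by adding the approximation error to $\sigma$. It also covers identically distributed errors with arbitrary tails, independent of each other and of the design, by counting those larger than $\sigma$ as outliers.*

## 3. Assumptions and main results

The letters $c$ and $K$ denote positive constants whose values may change. Each result uses only the assumptions that it names.

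**H1:** $f(x)\ge c_0$ on $(-1,1)$, for a known $c_0>0$.

**H2:** $f(x)\ge c_0(1-x^2)^{-1/2}$ on $(-1,1)$, for a known $c_0>0$.

**H3:** The points $x_1<\dots<x_n$ of $[-1,1]$ satisfy $x_{i+1}-x_i\ge\varepsilon/n$, where $\varepsilon\in(0,1]$.

Assumption (**H1**) includes the uniform design. The stronger (**H2**) includes the Chebyshev design, which puts more points near the edges and allows a smaller sample. Assumption (**H3**) is used for our first result, which is deterministic and allows outliers in arbitrary positions.

**Theorem 3.1.** *(Decoding with noise.) Let (**H3**) hold, and let $y_1,\dots,y_n\in\mathbb R$ and $\sigma>0$. Call $p\in\mathcal P_d$ admissible if $|p(x_i)-y_i|\le\sigma$ for at least*
$$t=\sqrt{dn}+\varepsilon n$$
*indices. One can compute at most $2/\varepsilon$ elements of $\mathcal P_d$ such that every admissible $p$ is within $e^{K_1d}\sigma$ of one of them, where $K_1$ depends only on $\varepsilon$. For fixed $\varepsilon$, the running time is polynomial in $n$ and $\log(2+\max_i|y_i|/\sigma)$.*

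The threshold $\sqrt{dn}$ is that of the noiseless algorithm [4]. The exponential factor cannot be avoided. Indeed, take equispaced nodes, $y_i=0$ and $\lceil t\rceil\le(1-a)n$ with $0<a<1$. Then all the polynomials $sT_d((x+a)/(1-a))$, $|s|\le\sigma$, are admissible. Their values at $x=1$ fill an interval of length at least $e^{2\sqrt a\,d}\sigma$.

When the outliers are randomly placed, a longer list buys a smaller factor.

**Theorem 3.2.** *(The list estimator.) Let $\rho\in[0,1)$, $C\ge1$ and $\eta\in(0,1)$. There is a constant $K$, depending only on $\rho$ and $c_0$, with the following property. Suppose that*
$$n\ge Kd\log(2/\eta)\times\begin{cases}1+d/\log(2C)&\text{under }(\mathbf{H1}),\\ 1+\log(2d)/\log(2C)&\text{under }(\mathbf{H2}).\end{cases}\tag{3.1}$$
*Then a list estimator of length at most $\overline L=\exp\{K(1+d/\log(2C))\}$ achieves the factor $C$ with probability at least $1-\eta$. For fixed $\rho$ and $c_0$, its running time is $\overline L$ times a polynomial in $n$ and $\log(2+\max_i|Y_i|/\sigma)$.*

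The next result gives the matching lower bound. It also determines the dependence of $\log L_n$ on the proportion of inliers, up to one logarithmic factor.

**Theorem 3.3.** *(A majority of outliers.) Let $\rho\in[1/2,1)$, $\ell=\lfloor1/(1-\rho)\rfloor$ and $C\ge1$. With absolute constants $c$ and $K$, we have:*

*i) for every design and every $n$,*
$$\log L_n(d,\rho,C)\ge c\Big(1+\frac d{\log(\ell C)}\Big)\log\ell;$$

*ii) under (**H1**), for all sufficiently large $n$,*
$$\log L_n(d,\rho,C)\le K\Big(1+\frac{d\log\ell}{\log(\ell C)}\Big)\log\ell.$$

Theorem 3.2 and Theorem 3.3 i) together give the announced law.

**Corollary 3.1.** *Fix $\rho\in[1/2,1)$. Under (**H1**) or (**H2**), and (3.1) with $\eta=1/4$,*
$$\log L_n(d,\rho,C)\asymp1+\frac d{\log(2C)}$$
*uniformly in $d\ge1$ and $C\ge1$, with constants depending only on $\rho$ and $c_0$.*

In this setting, a bounded list is therefore possible exactly when $\log(2C)=\Omega(d)$. A list of length polynomial in $d$ is possible exactly when $\log(2C)=\Omega(d/\log d)$, and it can then be computed in polynomial time.

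**Theorem 3.4.** *(The factor two.) Let $\delta\in(0,1]$. For every design, every $n$, every $\rho$ and every list estimator of length $L$, there are $p\in\mathcal P_d$ and responses with $|Y_i-p(X_i)|\le\sigma$ for all $i$, such that*
$$\mathbb P\Big(\min_{q\in\widehat{\mathcal L}}\|q-p\|\le(2-\delta)\sigma\Big)\le3L\exp(-c\,\delta^{7/2}d),$$
*where $c>0$ is an absolute constant.*

The obstruction persists when the noisy function is observed at every point. It is thus different from the barrier discussed in [12], where the loss is the distance to the noisy function and a finite sample can miss a spike. The requirement $\widehat{\mathcal L}\subset\mathcal P_d$, which is also that of [7], is essential here: the noisy function in our example is itself a polynomial of degree $d+1$.

**Corollary 3.2.** *Let (**H1**) hold, fix $\rho\in[0,1)$ and $C\ge1$, and let $n$ be sufficiently large in terms of $d,\rho,C,c_0$.*

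*i) If $\rho<1/2$ and $C\ge2$, then $L_n(d,\rho,C)=1$.*

*ii) In every other case, $\log L_n(d,\rho,C)\asymp d$ as $d\to\infty$.*

For $C>2$, part i) is essentially the result of [7].

## 4. Application to analytic regression functions

For an analytic regression function, a bounded list loses only an arbitrarily small power of the noise level.

**Corollary 4.1.** *Let (**H1**) hold, and fix $\rho<1$, $r>1$ and $a\in(0,1)$. Let $\theta$ be real on $[-1,1]$, and analytic and bounded by 1 inside the ellipse with foci $\pm1$ whose semi-axes have sum $r$. Suppose that (2.1) holds with $\theta$ in place of $p$ and with $\sigma\le1/2$. If $n\ge K\log(1/\sigma)\log(2/\eta)$, one can compute at most $K$ polynomials such that, with probability at least $1-\eta$, one of them is within $K\sigma^{1-a}$ of $\theta$. Here $K$ depends only on $\rho,r,a,c_0$.*

*Proof.* By Bernstein's approximation theorem [13], $\theta$ is within $2r^{-d}/(r-1)$ of $\mathcal P_d$. Take $d=\lceil\log(1/\sigma)/\log r\rceil$, and apply Theorem 3.2 with noise level $\sigma(r+1)/(r-1)$ and $C=\sigma^{-a}$. The ratio $d/\log(2C)$ is then bounded. □

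## 5. Conclusions

For bounded noise and randomly placed outliers, we found the order of $\log L$ as a function of the degree and the accuracy, for each fixed outlier probability of at least one half. We gave an algorithm attaining that order. We also showed that 2 is the best approximation factor that a single polynomial of degree at most $d$ can achieve for all $d$.

Several questions remain. The two bounds of Theorem 3.3 differ by a factor of at most order $\log\ell$, and we do not claim that the sample sizes (3.1) are minimal. The constants in the algorithm are large, and we have not analysed it in finite precision. Regression on the simplex, suggested in [2], is a natural next case.

## References

1. P. J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.*, **35** (1964), 73–101.
2. S. Semmar, O. Fetitah, M. K. Attouch, S. Khardani, I. M. Almanjahie, A Bernstein polynomial approach of the robust regression, *AIMS Math.*, **9** (2024), 32409–32441.
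3. M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, *J. Complexity*, **13** (1997), 180–193.
4. V. Guruswami, M. Sudan, Improved decoding of Reed–Solomon and algebraic-geometry codes, *IEEE Trans. Inform. Theory*, **45** (1999), 1757–1767.
5. S. Arora, S. Khot, Fitting algebraic curves to noisy data, *J. Comput. System Sci.*, **67** (2003), 325–340.
6. V. Guruswami, D. Zuckerman, Robust Fourier and polynomial curve fitting, In: *Proc. FOCS*, 2016.
7. D. Kane, S. Karmalkar, E. Price, Robust polynomial regression up to the information theoretic limit, In: *Proc. FOCS*, 2017. arXiv:1708.03257.
8. V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, E. Kelman, Outlier robust multivariate polynomial regression, 2024. arXiv:2403.09465.
9. S. Karmalkar, A. R. Klivans, P. K. Kothari, List-decodable linear regression, 2019. arXiv:1905.05679.
10. P. Raghavendra, M. Yau, List decodable learning via sum of squares, 2019. arXiv:1905.04660.
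11. A. Bouland, B. Fefferman, Z. Landau, Y. Liu, Noise and the frontier of quantum supremacy, In: *Proc. FOCS*, 2021.
12. R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, S. Zhou, Near-linear sample complexity for $L_p$ polynomial regression, In: *Proc. SODA*, 2023.
13. R. A. DeVore, G. G. Lorentz, *Constructive approximation*, Berlin: Springer, 1993.
14. R. M. Corless, M. W. Giesbrecht, M. van Hoeij, I. S. Kotsireas, S. M. Watt, Towards factoring bivariate approximate polynomials, In: *Proc. ISSAC*, 2001.
15. T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.*, **6** (1954), 393–404.
16. O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem, *Proc. Amer. Math. Soc.*, **129** (2001), 3037–3047.
17. F. Bohnenblust, Convex regions and projections in Minkowski spaces, *Ann. of Math.*, **39** (1938), 301–308.

## A. Appendix

We first recall two inequalities of Bernstein [13]. For $u\in\mathcal P_d$, $\varphi\in\mathbb R$ and $\zeta\in\mathbb C$,
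$$\Big|\frac{\mathrm d}{\mathrm d\varphi}u(\cos\varphi)\Big|\le d\|u\|,\qquad|u(\cos\zeta)|\le e^{d|\operatorname{Im}\zeta|}\|u\|.\tag{A.1}$$
We also need two elementary lemmas. The second is a form of Cartan's minimum modulus estimate.

**Lemma A.1.** *We have:*

*(i) If $z_0<\dots<z_k$ lie in $[-1,1]$ and have gaps at least $a/k$, then $|u|_*\le(4e/a)^k\max_j|u(z_j)|$ for $u\in\mathcal P_k$. In particular, $|u|_*\le(2e)^k\|u\|$.*

*(ii) Under (**H3**), if $S$ contains more than $d+\varepsilon^2n/2$ of the nodes, then $\|u\|\le(32e/\varepsilon^3)^d\max_S|u|$ for $u\in\mathcal P_d$.*

*(iii) If all zeros of $V$ lie in $[-1,1]$, the remainder of $u\in\mathcal P_k$ modulo $V$ has $|\cdot|_*$-norm at most $4^k|u|_*$.*

*Proof.* (i) The $j$th Lagrange polynomial has norm at most $(2k/a)^k/(j!(k-j)!)$. These bounds sum to $(4k/a)^k/k!\le(4e/a)^k$.

(ii) Put $g=\lfloor(|S|-1)/d\rfloor\ge|S|/(4d)$. Taking every $g$th point of $S$ gives $d+1$ points with gaps at least $\varepsilon^3/(8d)$. Now apply (i).

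(iii) Let $z_0,z_1,\dots$ be the zeros of $V$, continued by $0,0,\dots$, and put $\pi_j=\prod_{i<j}(x-z_i)$. Since $x\pi_j=\pi_{j+1}+z_j\pi_j$, the coefficients of $u$ in this basis have absolute sum at most $2^k|u|_*$. The remainder is obtained by deleting the terms with $j\ge\deg V$, and $|\pi_j|_*\le2^j$. □

**Lemma A.2.** *Let $u\ne0$ have degree at most $N$, where $N\ge1$, and put $T=6N$. On at least one of the annuli*
$$\mathcal A_h=\{1+(h-1)/T\le|z|\le1+h/T\},\qquad1\le h\le T,$$
*we have $|u(z)|\ge(4e^4)^{-N}|u|_*$ everywhere.*

*Proof.* Write $u=u_0\prod_\zeta(z-\zeta)$, so that $|u|_*\le|u_0|\prod_\zeta(1+|\zeta|)$. Put $\delta_h(\zeta)=\min\{1,\operatorname{dist}(\zeta,\mathcal A_h)\}$. Considering $|\zeta|\le3$ and $|\zeta|>3$ separately gives
$$|z-\zeta|/(1+|\zeta|)\ge\delta_h(\zeta)/4,\qquad z\in\mathcal A_h.$$
Each zero has $\delta_h(\zeta)<1/T$ for at most three indices $h$. Delete all such indices, so that at least $T/2$ remain. For each zero, the sum of $-\log\delta_h(\zeta)$ over the remaining indices is at most $2\sum_{i=1}^T\log(T/i)\le2T$. Hence $-\sum_\zeta\log\delta_h(\zeta)\le4N$ for some $h$. □

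### A.1. Proof of Theorem 3.1

We may assume $t\le n$, since otherwise no polynomial is admissible. Then $d<n$ and $t>s:=d+\varepsilon^2n/2$. Say that a set of polynomials has *radius* $E$ if every admissible $p$ is within $E$ of one of its members. The first lemma uses the counting argument of the Johnson bound.

**Lemma A.3.** *Put $K_0=\log(160e/\varepsilon^3)$. Every set $\mathcal L\subset\mathcal P_d$ of radius $E\ge\sigma$ has a subset of at most $2/\varepsilon$ elements and radius $e^{K_0d}E$. For finite $\mathcal L$, it can be found in time polynomial in $n$ and $|\mathcal L|$.*

*Proof.* Let $S(q)=\{i:|q(x_i)-y_i|\le2E\}$. Discard every $q$ with $|S(q)|<t$. This preserves the radius. From the rest, select greedily a maximal family whose sets $S(q)$ have pairwise intersections of size at most $s$.

If $L$ such sets have mean size $\bar t\ge t$, the Cauchy–Schwarz inequality gives $(L\bar t)^2\le n(L\bar t+L^2s)$. Moreover,
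$$\bar t^2-ns=(\bar t-\sqrt{dn})(\bar t+\sqrt{dn})-\varepsilon^2n^2/2\ge\varepsilon n\bar t/2.$$
Thus $L\le2/\varepsilon$. Every undiscarded $q$ shares more than $s$ indices with a selected $q'$. Lemma A.1 (ii) gives $\|q-q'\|\le4E(32e/\varepsilon^3)^d$, and the claim follows. □

The next lemma is the main step. We keep the interpolation stage of [4]. With noise, $y-p(x)$ need not divide the interpolating polynomial, so we replace factorization by following a root of one of its derivatives around a complex circle. Path following has been used for approximate factorization, for example in [14]. What we need here is a worst-case loss of only $e^{O(d)}$.

**Lemma A.4.** *For every $A>0$ there is $K\ge A$, depending only on $A$ and $\varepsilon$, with the following property. If $\sigma\le e^{-Kd}$, one can compute, in time polynomial in $n$, a list in $\mathcal P_d$ that approximates within $e^{-Ad}$ every admissible $p$ with $\|p\|\le1$.*

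*Proof.* **Step 0: reduction to $\varepsilon n\le d$.** Let $n_0=\lceil4d/\varepsilon^2\rceil$. If $n\le2n_0$, keep the data as one group.

Otherwise, group the indices by their residues modulo $\lfloor n/n_0\rfloor$. A group has size $n'\in[n_0,2n_0]$ and gaps at least $\varepsilon/(2n')$. An admissible $p$ fits at least $\varepsilon n'\ge\sqrt{dn'}+\varepsilon n'/2$ points of some group.

In both cases, $p$ is admissible for some group with the parameter $\varepsilon'=\varepsilon^2/10$. That group satisfies (**H3**) with $\varepsilon'$, and $\varepsilon'n'\le d$. We treat every group and unite the lists.

We may therefore assume $\varepsilon n\le d<n$. Below, the constants in $O(\cdot)$ depend only on $\varepsilon$.

**Step 1: interpolation.** Put $m=\lceil1/\varepsilon\rceil$, $J=m^2$ and $\Lambda=m\lceil t\rceil\le Jd$. The number of monomials $x^ay^b$ with $a+db<\Lambda$ is at least
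$$\frac{\Lambda^2}{2d}\ge\frac{m^2(1+\varepsilon)^2n}2>\frac{m(m+1)n}2.$$
By solving a linear system, we find a combination $Q$ of these monomials that has $|Q|_*=1$ and vanishes to order $m$ at every $(x_i,y_i)$. Its degree in $y$ is at most $J$.

Fix an admissible $p$ with $\|p\|\le1$, so that $|p|_*\le(2e)^d$. For the analysis, define
$$U_j(x)=(\partial_y^jQ)(x,p(x)),\qquad0\le j\le J.$$
These polynomials have degree less than $\Lambda$ and norm at most $e^{O(d)}$.

Choose a set $S$ of $\lceil t\rceil$ indices fitted by $p$, and let $w$ be the Lagrange interpolant of the values $y_i-p(x_i)$, $i\in S$. Lemma A.1 (i), with $a=\varepsilon^2$, gives $|w|_*\le e^{O(d)}\sigma$.

The polynomial $Q(x,p(x)+w(x))$ is divisible by $V=\prod_{i\in S}(x-x_i)^m$, which has degree $\Lambda$. Hence $U_0$ is the remainder modulo $V$ of $Q(x,p)-Q(x,p+w)$. This difference has degree $O(d)$ and norm at most $e^{O(d)}\sigma$. Lemma A.1 (iii) and the identity $Q=\sum_jU_j(x)(y-p(x))^j/j!$ now give, respectively,
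$$|U_0|_*\le e^{O(d)}\sigma,\qquad\max_j|U_j|_*\ge e^{-O(d)}.\tag{A.2}$$

**Step 2: choice of a derivative.** Let $\beta=e^{-A'd}$, where $A'$ is sufficiently large in terms of $A$ and $\varepsilon$, and put $\beta_j=\beta^{3^{J-j}}$. By (A.2), $\max_j|U_j|_*>\beta$. Also by (A.2), we can choose $K$ so large that $|U_0|_*\le\beta_0$.

Let $j+1\ge1$ be the first index with $|U_{j+1}|_*>\beta_{j+1}$. With $G=\partial_y^jQ$ and $\lambda=\beta_{j+1}\in[\beta_0,\beta]$, we have
$$|G(x,p(x))|_*\le\lambda^3,\qquad|G_y(x,p(x))|_*>\lambda.$$

**Step 3: an isolated root.** Apply Lemma A.2 to $U_{j+1}$ with $N=Jd$. We obtain an annulus $\mathcal A_h$ and a number $1\le H\le e^{O(d)}$, depending only on $\varepsilon$ and $d$, such that for $z\in\mathcal A_h$ and $|v|\le1$,
$$|p(z)|\le H,\qquad|U_j(z)|\le H\lambda^3,\qquad|U_{j+1}(z)|\ge\lambda/H,$$
$$|G(z,p(z)+v)-U_j(z)-U_{j+1}(z)v|\le H|v|^2.$$
We require $A'$ to be so large that $\beta\le1/(36H^4)$. Whenever $3H^2\lambda^2\le|v|\le\lambda/(3H^2)$, we have
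$$H\lambda^3+H|v|^2\le\tfrac23|U_{j+1}(z)v|.$$
By Rouché's theorem, $G(z,\cdot)$ has exactly one root $\phi(z)$ within $\lambda/(3H^2)$ of $p(z)$. This root is simple, and
$$|\phi(z)-p(z)|\le3H^2\lambda^2\le\lambda/(12H^2)\le\beta.\tag{A.3}$$
Every other root is at distance at least $\lambda/(4H^2)$ from $\phi(z)$. By the implicit function theorem, $\phi$ is holomorphic in the interior of $\mathcal A_h$. It satisfies $|\phi|\le2H$.

**Step 4: following the root.** Let $z_0,\dots,z_{60T-1}$ be equally spaced on the middle circle of $\mathcal A_h$, where $T=6Jd$. Consecutive points are less than $1/(4T)$ apart, and $\phi$ is holomorphic in the open disc of radius $1/(2T)$ about each of them.

Suppose that $\phi(z_\nu)$ is known. Since the root is simple, the equation $G(z,\phi(z))=0$ determines the Taylor coefficients of $\phi$ at $z_\nu$ recursively. By Cauchy's estimates, the Taylor polynomial of order $b$ predicts $\phi(z_{\nu+1})$ within $2^{1-b}H$. Take $b$ to be a constant multiple of $d$ so large that this is less than $\beta_0/(8H^2)$. The root of $G(z_{\nu+1},\cdot)$ nearest to the prediction is then exactly $\phi(z_{\nu+1})$.

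From the values so obtained, form
$$q(x)=\sum_{a=0}^dx^a\operatorname{Re}\Big\{\frac1{60T}\sum_\nu\phi(z_\nu)z_\nu^{-a}\Big\}.$$
With $p$ in place of $\phi$, this formula returns $p$. By (A.3), $\|q-p\|\le(d+1)\beta$, which is at most $e^{-Ad}$ for large $A'$.

The algorithm does not know $j$, $h$ or $\phi(z_0)$. It tries all of the at most $J^2T$ possibilities, and abandons a run if an operation is undefined. □

To finish the proof of the theorem, note that by Lemma A.1 (ii) the list $\{0\}$ has radius $e^{K_0d}(\sigma+\max_i|y_i|)$. Take $A=K_0+1$, and let $K_1$ be the constant $K$ of Lemma A.4.

Suppose that the current list has radius $R\ge e^{K_1d}\sigma$. For each member $q$, apply Lemma A.4 to the responses $(y_i-q(x_i))/R$ with noise level $\sigma/R$, and transform the output back. The union of the resulting lists has radius $Re^{-Ad}\ge\sigma$. Lemma A.3 reduces it to at most $2/\varepsilon$ elements, with radius at most $R/2$. After $O(d+\log(2+\max_i|y_i|/\sigma))$ rounds, the radius is below $e^{K_1d}\sigma$. □

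### A.2. Proof of Theorem 3.2

**Lemma A.5.** *Let $B>0$, $\gamma=e^{-B}/(4e)$, $1\le k\le d$ and $m(k)=\lceil\pi d/(\gamma k)\rceil$. On each window $W_{m(k),j}$, every $u\in\mathcal P_d$ is within $e^{-Bk}\|u\|$ of a polynomial of degree at most $k$.*

*Proof.* Fix $x_0=\cos\varphi_0$ in the window, with $\varphi_0\in[0,\pi]$. Write $z=\cos\zeta$ and $b=|\operatorname{Im}\zeta|$. Then
$$|z-x_0|=2\Big|\sin\frac{\zeta+\varphi_0}2\Big|\,\Big|\sin\frac{\zeta-\varphi_0}2\Big|.$$
Because $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$, both moduli are at least $b/2$, and their sum is at least $\sin\varphi_0$. Thus $|z-x_0|\ge b(b+\sin\varphi_0)/4$.

Put $b_0=k/d$. By (A.1), $|u|\le e^k\|u\|$ on the disc of radius $r_0=b_0(b_0+\sin\varphi_0)/4$ about $x_0$. The window has angular length at most $\gamma b_0$, so it lies within $4\gamma r_0$ of $x_0$. On the window, the Taylor remainder of order $k$ is therefore at most $e^k\|u\|\sum_{i>k}(4\gamma)^i\le e^{-Bk}\|u\|$. □

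The pieces are joined by a relaxation method in the manner of [15].

**Lemma A.6.** *Let $\xi_\nu=\cos(\pi\nu/(4d))$, $0\le\nu\le4d$. Given values $g_\nu$ and $E>0$, one can compute $q\in\mathcal P_d$, in time polynomial in $d$, such that $\|q-u\|\le6E$ for every $u\in\mathcal P_d$ with $\max_\nu|u(\xi_\nu)-g_\nu|\le E$.*

*Proof.* Equip $\mathcal P_d$ with the inner product $\sum_\nu u(\xi_\nu)v(\xi_\nu)$, and let $\kappa_\nu$ represent evaluation at $\xi_\nu$. Its squared norm is a diagonal entry of a projection matrix, hence at most 1.

Start from the least squares fit $q$ to the $g_\nu$. While some residual $q(\xi_\nu)-g_\nu$ exceeds $2E$ in absolute value, subtract from $q$ its sign times $E\kappa_\nu$. Stop after $4d+1$ steps in any case.

If $u$ is as in the statement, the initial squared distance from $q$ to $u$ is at most $(4d+1)E^2$. Each step decreases it by more than $2E^2-E^2$. So the procedure ends with $|q-u|\le3E$ at all nodes. By (A.1), $\|q-u\|\le3E/(1-\pi/8)\le6E$. □

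We now normalize $\sigma=1$. Put $\alpha=1-\rho$ and $\varepsilon=\alpha/4$, and let $K_1$ be the constant of Theorem 3.1. Define
$$B=2K_1+6,\qquad k_0=\min\big\{d,\ \max(1,\lfloor2B^{-1}\log C\rfloor)\big\}.$$
Then $k_0\asymp\min\{d,\log(2C)\}$. We use the degrees $k=2^ik_0\le d$, each with its $m(k)\asymp d/k$ windows. We also use the window $[-1,1]$ with degree $d$.

**Selection of the observations.** Let $f_0$ be the lower bound on $f$ in (**H1**) or (**H2**). For a window $W$ with degree $k$, put
$$\mu_W=|W|\inf_Wf_0,\qquad N_W=\lfloor n\mu_W/8\rfloor.$$
Divide $W$ into $2N_W$ equal intervals. From each odd-numbered interval that is not empty, select the observation of smallest index.

Each interval has probability at least $4/n$. Hence the number $n'$ of selected observations is at least $N_W/2$, except with probability $2^{N_W}e^{-2N_W}$. The selection depends only on the design. By Chernoff's bound, at least $\alpha n'/2$ selected observations are then inliers, except with probability $e^{-\alpha N_W/16}$.

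Call $W$ *good* if both events occur. After mapping a good window onto $[-1,1]$, its selected points have gaps at least $1/(2n')$. If $N_W\ge32k/\alpha^2$, they include at least $\sqrt{kn'}+\varepsilon n'$ inliers.

From (2.3), we have $|W_{m,j}|=2\sin\frac{(2j-1)\pi}{2m}\sin\frac\pi{2m}$. With $j'=\min(j,m+1-j)$, this gives $\mu_W\ge2c_0j'/m^2$ under (**H1**) and $\mu_W\ge c_0/m$ under (**H2**). Condition (3.1) therefore implies, respectively,
$$N_W\ge K'j'k\log(2/\eta),\qquad N_W\ge K'(k+\log(2d))\log(2/\eta),$$
where $K'$ can be made as large as we wish by increasing $K$. In particular, $N_W\ge32k/\alpha^2$.

Now sum the failure probabilities $2e^{-\alpha N_W/16}$. In the first case this is a geometric sum over $j'$ and $k$, and in the second there are $O(d)$ terms. Thus all windows are good with probability at least $1-\eta$. This event does not involve the responses, and we work on it from now on.

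**Refinement of the list.** Theorem 3.1 on $[-1,1]$ gives at most $2/\varepsilon$ candidates, one of them within $e^{K_1d}$ of $p$. This is at most $e^{Bk}$ for the largest degree $k=2^ik_0\le d$.

Suppose that some candidate $q$ satisfies $\|p-q\|\le e^{Bk}$. By Lemma A.5, on each of the $m(k)$ windows, $p-q$ is within 1 of a polynomial of degree at most $k$. That polynomial fits the residuals $Y_i-q(X_i)$ of the inliers within 2. Truncate all residuals at $\pm(e^{Bk}+1)$, which does not affect those of the inliers.

Apply Theorem 3.1 to the selected observations of each window, with degree $k$ and noise level 2. It returns at most $2/\varepsilon$ pieces, one of which is within $3e^{K_1k}$ of $p-q$ on the window.

For every choice of one piece per window, evaluate the pieces at the nodes $\xi_\nu$, apply Lemma A.6 with $E=3e^{K_1k}$, and add $q$ to the result. Doing this for every candidate multiplies the length of the list by at most $(2/\varepsilon)^{m(k)}$. The new list contains a polynomial within
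$$18e^{K_1k}\le e^{Bk/2}$$
of $p$. We continue with $k/2$, and stop after the round with degree $k_0$.

The final error is at most $e^{Bk_0/2}$. The logarithm of the final length is at most
$$\Big(1+\sum_im(2^ik_0)\Big)\log(2/\varepsilon)=O(d/k_0)=O\big(1+d/\log(2C)\big).$$
If $\log C\ge B/2$, the error is at most $C$, as required.

**Small factors.** Any list with error $R\ge C$ can be converted into one with error $C$. Apply Lemma A.6, with $E=C/6$, to all vectors with entries in $(C/6)\mathbb Z\cap[-R,R]$, and add the results to each candidate. This multiplies the length by at most
$$(1+12R/C)^{4d+1}.\tag{A.4}$$
If $\log C<B/2$, then $R=e^{B/2}$ and (A.4) is $e^{O(d)}$, which is within the claimed bound.

Each candidate produced costs polynomial time, which gives the stated running time. □

### A.3. Proof of Theorem 3.3

*Part i).* As in [5, 7], we add separated bumps. Powers of the Fejér kernel give the required dependence on $C$. Take $\sigma=1$ and put
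$$A=2C+3,\qquad k=\lceil\log_4(3A\ell)\rceil,\qquad m=\lfloor d/(4k)\rfloor.$$
Suppose first that $m\ge1$. With $\varphi_j=\pi(j-1/2)/m$, define $u_j\in\mathcal P_d$ by
$$u_j(\cos\varphi)=F(\varphi-\varphi_j)^k+F(\varphi+\varphi_j)^k,\qquad F(v)=\Big(\frac{\sin(2mv)}{4m\sin(v/2)}\Big)^2.$$
Then $u_j\ge0$ and $u_j(\cos\varphi_j)\ge1$. The $2m$ points $\pm\varphi_j$ are equally spaced on the circle, and $F(v)\le(\pi/(4mv))^2$ for $|v|\le\pi$. Hence, on $W_{m,j}$,
$$\sum_{i\ne j}u_i\le2\cdot4^{-k}\sum_{i\ge1}(2i-1)^{-2}\le\frac1{A\ell}.$$
For $s\in\{0,\dots,\ell-1\}^m$, let $p_s=A\sum_js_ju_j$. On $W_{m,j}$ we have $|p_s-As_ju_j|\le1$. It follows that $\|p_s-p_{s'}\|\ge A-2>2C$ for $s\ne s'$.

When $p=p_s$ and $X_i\in W_{m,j}$, the adversary reports $Y_i=AV_iu_j(X_i)$, where $V_i=s_j$ for an inlier. For an outlier, it draws $V_i$ independently so that the overall law of $V_i$ given $X_i$ is uniform on $\{0,\dots,\ell-1\}$. This is possible because $1-\rho\le1/\ell$.

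The law of the data does not depend on $s$, and each candidate is within $C$ of at most one $p_s$. Averaging over $s$ gives $L\ge\frac34\ell^m$. The same argument with $\ell$ constant polynomials gives $L\ge\frac34\ell$ in all cases. Thus $\log L\ge\frac12\max(1,m)\log\ell$. Since $k=O(\log(\ell C))$, part i) follows.

*Part ii).* We use Kovrijkine's theorem [16, Theorem 1] in the following form. There is an absolute constant $K_2\ge1$ such that, if $U$ is a trigonometric polynomial of degree at most $d$ and $S\subset\mathbb R$ meets every interval of length $a$ in measure at least $\gamma a$, then
$$\sup_{\mathbb R}|U|\le(K_2/\gamma)^{K_2(ad+1)}\sup_S|U|.\tag{A.5}$$

We modify Section A.2, now ignoring the running time. Lemma A.3, applied to the set of all admissible polynomials, gives the lists of Theorem 3.1 with $K_1=K_0\asymp\log\ell$. Their length is at most $2/\varepsilon\le12\ell$.

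Take $B=4K_1+K_3$, with $K_3$ a large absolute constant, and let $\gamma$ be as in Lemma A.5. Put $g=\lfloor1/(64K_2\gamma)\rfloor\ge1$. At degree $k$, we decode only on the windows whose index is a multiple of $g$. There are $O(d/k)$ of them, with an absolute constant. For large $n$, all windows used are good with probability at least $3/4$.

Let $S$ be the set of real angles whose cosines lie in the windows used at degree $k$. Every interval of length $a=4\pi g/m(k)$ meets $S$ in measure at least $a/(4g)\ge\gamma a$, and $ad\le k/(16K_2)$. Also, $K_2/\gamma\le e^{2B}$. The constant in (A.5) is therefore at most $e^{Bk/4}$ when $k\ge16K_2$.

For every choice of pieces, keep one element of $\mathcal P_d$ that is within $3e^{K_1k}$ of them on the windows used, if there is one. For the right choice, (A.5) shows that it is within $6e^{K_1k+Bk/4}\le e^{Bk/2}$ of $p-q$. So the refinement proceeds as before.

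Use $k_0=\max\{\lceil16K_2\rceil,\lfloor2B^{-1}\log C\rfloor\}$, which is of order $\log(\ell C)/\log\ell$, and omit the refinement if $k_0>d$. The resulting list has logarithmic length $O((1+d/k_0)\log\ell)$ and error at most $e^{Bk_0/2}$. If this bound exceeds $C$, then $k_0=O(1)$ and the error is $\ell^{O(1)}$. In that case (A.4) adds $O(d\log\ell)$ to the logarithmic length, which is within the claimed bound. □

### A.4. Proof of Theorem 3.4

Take $\sigma=1$ and $D=d+1$. We construct one response function and a random polynomial within distance 1 of it. This polynomial comes close to $2T_D$ at randomly chosen extremal points of $T_D$, which no fixed element of $\mathcal P_d$ can anticipate.

Put
$$\tau=\frac{13}{D\sqrt\delta},\qquad M=\Big\lfloor\frac\delta{80\tau}\Big\rfloor=\Big\lfloor\frac{\delta^{3/2}D}{1040}\Big\rfloor.$$
It suffices to bound the probability of success by $2Le^{-M\delta^2/128}$. This is trivial if $M=0$, so assume $M\ge1$. Then $\tau\le1/80$, and $r=1-\tau$ satisfies $r^{D-1}\le1/3$.

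**The construction.** Consider the Blaschke factor
$$b(z)=\frac{r-z}{1-rz}=r-(1-r^2)\sum_{j\ge1}r^{j-1}z^j,$$
which has modulus 1 on the unit circle. Let $\omega_1,\dots,\omega_M$ be independent and uniform on the roots of $\omega^{2D}=1$. The product
$$\mathcal B(z)=\prod_{i=1}^Mb(z\bar\omega_i)\,b(z\omega_i)$$
has real Taylor coefficients. Its constant term $a=r^{2M}$ is not random.

Let $\mathcal K$ be the Fejér–Korovkin kernel of degree $D$ [13]. It is an even, nonnegative trigonometric polynomial with $\int_{-\pi}^\pi\mathcal K=1$ and $\int_{-\pi}^\pi\mathcal K(v)\cos v\,dv=\cos(\pi/(D+2))$. In particular,
$$\int_{-\pi}^\pi|1-e^{\mathrm iv}|^2\mathcal K(v)\,dv\le\pi^2/D^2.\tag{A.6}$$
The polynomial
$$G(z)=\int_{-\pi}^\pi\mathcal B(ze^{\mathrm iv})\mathcal K(v)\,dv=a+\sum_{j=1}^Dg_jz^j$$
has real coefficients and modulus at most 1 on the unit circle. Define
$$y=aT_D,\qquad p=-\sum_{j=1}^Dg_jT_{D-j}\in\mathcal P_d.$$
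Since $(y-p)(\cos\varphi)=\operatorname{Re}\{e^{-\mathrm iD\varphi}G(e^{\mathrm i\varphi})\}$, we have $\|y-p\|\le1$ and $\|p\|\le2$. With $\xi_i=\operatorname{Re}\omega_i$ and $s_i=\omega_i^D\in\{-1,1\}$, the same identity gives
$$s_ip(\xi_i)=a-\operatorname{Re}G(\omega_i).\tag{A.7}$$

**The mean of (A.7).** Let $|z|=1$, and let $\omega$ be uniform on the $D$th or on the $2D$th roots of unity. The series for $b$ gives
$$|\mathbb E\,b(z\omega)-1|\le\tau+(1-r^2)\frac{r^{D-1}}{1-r^D}\le2\tau.$$
As $|b|=1$, it follows that $\mathbb E|b(z\omega)-1|^2\le4\tau$. The identity $uv-1=(u-1)+(v-1)+(u-1)(v-1)$ and the Cauchy–Schwarz inequality then give
$$|\mathbb E\,b(z\bar\omega)b(z\omega)-1|\le8\tau.$$

Now write
$$\mathcal B(\omega_1z)=b(z)\,b(\omega_1^2z)\prod_{i\ge2}b(\omega_1z\bar\omega_i)\,b(\omega_1z\omega_i).$$
Given $\omega_1$, the $M-1$ pairs are independent, so the conditional mean of their product is within $8\tau(M-1)$ of 1. Moreover, $\omega_1^2$ is uniform on the $D$th roots of unity. Hence
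$$|\mathbb E\,\mathcal B(\omega_1z)-b(z)|\le8\tau M.$$
Next, $1+b(z)=(1+r)(1-z)/(1-rz)$, so
$$1+\operatorname{Re}b(z)=\tfrac12|1+b(z)|^2\le2|1-z|^2/\tau^2.$$
Combining these bounds with (A.6), (A.7) and $1-a\le2\tau M$, we obtain for each $i$
$$\mathbb E[2-s_ip(\xi_i)]\le\frac{2\pi^2}{(\tau D)^2}+10\tau M\le\frac\delta4.$$
The variables $2-s_ip(\xi_i)$ are nonnegative. By Markov's inequality, the event
$$\mathcal E=\Big\{\frac1M\sum_is_ip(\xi_i)\ge2-\frac\delta2\Big\}$$
has probability at least $1/2$.

**A fixed candidate rarely succeeds.** Let $q\in\mathcal P_d$. If $\mathcal E$ occurs and $\|q-p\|\le2-\delta$, then $\|q\|\le4$ and $M^{-1}\sum_is_iq(\xi_i)\ge\delta/2$.

The variables $s_iq(\xi_i)$ are independent. They have mean zero, because $\mathbb E\,\omega_i^{D+j}=0$ for $|j|\le d$. Hoeffding's inequality yields
$$\mathbb P\big(\|q-p\|\le2-\delta\ \big|\ \mathcal E\big)\le2e^{-M\delta^2/128}.$$

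Draw $p$ from its conditional law given $\mathcal E$, and let the adversary report $Y_i=y(X_i)$ for all $i$. The list is then independent of $p$. By a union bound, its average probability of success is at most $2Le^{-M\delta^2/128}$. The same bound therefore holds for some $p$. □

### A.5. Proof of Corollary 3.2

Part ii) follows from Theorem 3.2, together with Theorem 3.3 i) when $\rho\ge1/2$ and Theorem 3.4 when $C<2$.

For part i), take the windows (2.3) with $m\ge\pi d(d+2)$. For large $n$, with probability at least $3/4$, the inliers form a strict majority in every window. Then $p$ belongs to the set $\mathcal F$ of elements of $\mathcal P_d$ that fit, within $\sigma$, a strict majority of the observations in every window.

Any two members of $\mathcal F$ fit a common observation in each window. By (A.1), their difference $u$ satisfies $\|u\|\le2\sigma+\|u\|/(d+2)$. So $\mathcal F$ has diameter at most $2\sigma(d+2)/(d+1)$.

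Bohnenblust's theorem [17] states that a set of diameter $\Delta$ in a normed space of dimension $N$ lies in a ball of radius $N\Delta/(N+1)$. With $N=d+1$, the centre of such a ball for $\mathcal F$ is within $2\sigma$ of $p$. □
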